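# Transferability for Deep Graph Convolutional Networks: Nearly Sharp Depth Dependence in Diffusion Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Koke et al. (2024) bound the transfer error of a graph convolutional network with $K$ filtering layers by $K\delta$, relative to its Lipschitz bound, where $\delta$ is the distance between the diffusion flows of two graphs. We improve this for graph Laplacians and for filters that are Laplace transforms of nonnegative measures, keeping their hypotheses on how the two graphs are identified. On undirected graphs, a bank of $m$ such filters gives relative error $O\big([m\delta^2\log(1+K^2\delta^2/m)]^{1/4}\big)$. This raises the guaranteed depth from order $1/\delta$ to $\exp(c/(m\delta^2))$. For $m=1$ the bound is optimal up to a factor $\log^{1/4}(1/\delta)$. For banks of unrestricted size the optimal order is $\min\{1,\sqrt K\delta\}$, and the square-root bound extends to directed graphs under a sector condition. On general directed graphs the factor $K$ cannot be improved.

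## 1. Introduction

A graph convolutional network (GCN) is **transferable** if it produces similar features on similar graphs. This has been studied for discretizations of a common space (Levie et al., 2021), for graphs sampled from a graphon (Ruiz et al., 2020), and for perturbed graph operators (Gama et al., 2020). Koke et al. (2024) call two graphs similar if their diffusion flows stay within a distance $\delta$ at all times. They prove that Laplace transform filters then transfer (their Theorem 3.5), and so do networks built from them (their Theorem 3.9). Koke et al. (2026, Theorem 7.1) extend this approach to message passing, bounding the error by a parameter-dependent constant times the largest single-filter error.

The network bound of Koke et al. (2024) adds one filter error per layer. Even for nonexpansive layers it therefore becomes vacuous at depth $1/\delta$. Growth with depth also appears in the stability bounds of Gama et al. (2020) and in those for diffusion scattering (Gama et al., 2019), which additionally need a spectral gap. The bound of Wang et al. (2026) for looped networks is uniform in depth for strict contractions, but again linear when the layer constant equals one.

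**Contributions:** We determine how the error accumulates, without strict contractivity or a spectral gap. In the setting of Section 2, the worst-case relative errors are as follows, up to constants and truncation at $1$.

| Graphs | Filters | Upper bound | Lower bound |
|---|---|---|---|
| directed, balanced | any bank | $K\delta$ (known) | $K\delta$ |
| undirected | any bank | $\sqrt K\delta$ | $\sqrt K\delta$ |
| undirected, $K\le1/\delta$ | one filter | $\sqrt K\delta$ | $\sqrt K\delta$ |
| undirected, $K\ge1/\delta$ | one filter | $(\delta^2\log K)^{1/4}$ | $\big(\delta^2\log K/\log\frac1\delta\big)^{1/4}$ |

Several tools come from earlier work. The decrease of Dirichlet energy through a GCN is familiar from over-smoothing (Cai & Wang, 2020). Comparing two time discretizations through evolution variational inequalities follows Nochetto et al. (2000) and Clément & Maas (2011). The dyadic identity in Appendix B is the one behind Marchaud's inequality.

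## 2. Preliminaries

**Graphs:** A finite graph $G$ has node weights $\mu_x>0$ and a nonnegative adjacency matrix $A$. Its Laplacian is $L=M^{-1}(D-A)$, with $M=\operatorname{diag}(\mu)$ and $D=\operatorname{diag}(A\mathbb 1)$. Feature matrices carry the norm $\|X\|^2=\sum_x\mu_x|X_x|^2$, where $X_x$ is the row at node $x$. The flow $P_t=e^{-tL}$ has nonnegative entries and satisfies $P_t\mathbb 1=\mathbb 1$.

**Directedness:** We call $G$ **balanced** if in- and out-degrees agree. Then $\mathfrak a(X):=\operatorname{Re}\langle X,LX\rangle\ge0$, so $\|P_t\|\le1$. A balanced graph is **$\kappa$-sectorial**, for $\kappa\ge1$, if

$$|\langle Y,LX\rangle|\le\kappa\sqrt{\mathfrak a(Y)\,\mathfrak a(X)}\qquad\text{for all }X,Y.$$

This is the usual sector condition for Markov generators (cf. Varadhan, 1995). Undirected graphs satisfy it with $\kappa=1$.

**Filters:** A **bank of size $m$** consists of $\psi_0\equiv1$ and filters $\psi_i(z)=\int_{[0,\infty)}e^{-tz}\,d\hat\psi_i(t)$ for $1\le i\le m$, where the $\hat\psi_i$ are finite, nonzero, nonnegative measures. This covers the exponential basis $e^{-kt_0z}$ and the resolvent basis $(z+\lambda)^{-k}$, $\lambda>0$, of Koke et al. (2024). A real signed measure can be split into two nonnegative parts, with the sign moved into the weights. This doubles $m$ and replaces $\psi_i(0)$ below by the total variation.

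**Networks:** A network $\Phi(L,X)$ consists of layers

$$X^\ell=\rho\Big(\sum_{i=0}^m\psi_i(L)X^{\ell-1}W_i^\ell+\mathbb 1b^\ell\Big),\qquad 1\le\ell\le\bar K,\qquad X^0=X.\tag{1}$$

Here $\rho:\mathbb C\to\mathbb C$ acts entrywise, is $1$-Lipschitz, and has $\rho(0)=0$. A layer is **filtering** if $W_i^\ell\neq0$ for some $i\ge1$, and **node-wise** otherwise. We write $K\le\bar K$ for the number of filtering layers. On balanced graphs the network has the Lipschitz bound

$$\Lambda=\prod_\ell\Lambda_\ell,\qquad\Lambda_\ell=\sum_i\psi_i(0)\,\|W_i^\ell\|.$$

**Diffusion distance:** Let $J$ map signals on $G$ linearly to signals on $\tilde G$. As in Theorem 3.9 of Koke et al. (2024), we assume

$$\rho(JX)=J\rho(X)\ \text{ for all }X,\qquad\text{and }J\mathbb 1=\mathbb 1\text{ if biases are used.}\tag{H}$$

We set

$$\delta=\sup_{t\ge0}\|JP_t-\tilde P_tJ\|,\qquad\operatorname{Err}=\|J\Phi(L,X)-\Phi(\tilde L,JX)\|.$$

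By the relative error we mean $\operatorname{Err}/(\Lambda\|X\|)$.

## 3. Transferability at Large Depth

Suppose that $C\ge\|\psi_i(\tilde L)\|$, $W\ge\sum_i\|W_i^\ell\|$, $B\ge\|\mathbb 1b^\ell\|$ and $CW>1$. The arguments behind Theorems 3.5 and 3.9 of Koke et al. (2024) together give a bound of order

$$\bar K\,(CW)^{\bar K}\Big(\|X\|+\frac{B}{CW-1}\Big)\,\delta.\tag{2}$$

Since $\psi_i(\tilde L)\mathbb 1=\psi_i(0)\mathbb 1$, we have $\Lambda\le(CW)^{\bar K}$. A factor such as $\Lambda$ is forced by rescaling the weights, so the question is the factor $\bar K\delta$. Improving it requires comparing the flows at all times. A small distance between the individual filters is not enough: for $\epsilon K\ll1$, the scalars $1$ and $e^{-\epsilon}$ are about $\epsilon$ apart, while their $K$-th powers are about $K\epsilon$ apart.

**Arbitrary Filter Banks:** A layer can increase the squared error at first order in $\delta$ only by dissipating part of the signal. The total dissipation is at most $\|X\|^2$, whatever the depth. Appendix B turns this into the following bound.

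**Theorem 3.1.** Assume (H). If $G$ and $\tilde G$ are undirected, then

$$\operatorname{Err}\le5\,\Lambda\|X\|\sqrt K\,\delta.$$

If both graphs are $\kappa$-sectorial, the same holds with $15\kappa$ in place of $5$.

**Fixed Filter Banks:** Repeated use of one filter makes the features smooth. Later applications of that filter can then be postponed and carried out in blocks of geometrically growing length. We apply Theorem 3.1 to the resulting shorter network in Appendix C and obtain our main result.

**Theorem 3.2.** Assume (H), let $G$ and $\tilde G$ be undirected, and let the bank have size $m\ge1$. With $C_J=\max\{1,\|J\|\}$,

$$\operatorname{Err}\le15\,C_J\,\Lambda\|X\|\,\omega,\qquad\omega:=\Big[m\delta^2\log\Big(1+\frac{K^2\delta^2}{m}\Big)\Big]^{1/4}.$$

We always have $\omega\le\sqrt K\delta$. For $K\ge2$ and $\delta\le1/2$ we also have $\omega\le(2m\delta^2\log K)^{1/4}$. Thus $\omega\le\varepsilon$ up to depth

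$$K=\exp\big(\varepsilon^4/(2m\delta^2)\big),$$

whereas (2) gives relative error $\varepsilon$ only up to depth of order $\varepsilon/\delta$. Neither theorem depends on the graph sizes, the widths, the biases or the number of node-wise layers.

**Bidirectional Transferability:** Now let $\tilde J$ map signals on $\tilde G$ back to $G$, and put $\eta(t)=\|P_t-\tilde J\tilde P_tJ\|$. The information that $J$ discards has to be paid for only once (Appendix D).

**Corollary 3.3.** Let $G,\tilde G$ be undirected. Suppose that $\tilde J$ satisfies (H), that $J\tilde J=Id$, and that $\|J\|,\|\tilde J\|\le1$; we do not require (H) for $J$. Define $\omega$ using $\delta=\sup_t\|\tilde J\tilde P_t-P_t\tilde J\|$. Then

$$\|\Phi(L,X)-\tilde J\Phi(\tilde L,JX)\|\le\Lambda\|X\|\Big(15\,\omega+\max_{i:\,W_i^1\ne0}\frac1{\psi_i(0)}\int\eta\,d\hat\psi_i\Big).$$

These hypotheses hold for coarse-graining with aggregated node weights, where $J$ averages over clusters and $\tilde J$ copies each cluster value back to its nodes.

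## 4. Optimality

The following bounds are proved in Appendix E.

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $K\ge1$ and $0<\delta\le1/2$. In each case below there are two graphs on a common weighted node set, at diffusion distance at most $\delta$ for $J=Id$, an input $X\neq0$, and a network (1) with $\Lambda\le1$ and at most $K$ filtering layers, for which the stated bound holds.

**(a)** For balanced directed graphs, the single filter $e^{-z}$ and $\rho=|\cdot|$, without biases or node-wise layers,
$$\operatorname{Err}\ge c\|X\|\min\{1,K\delta\}.$$

**(b)** For undirected graphs and heat filters with layer-dependent times,
$$\operatorname{Err}\ge c\|X\|\min\{1,\sqrt K\delta\}.$$

**(c)** For undirected graphs and the single filter $e^{-z}$, we have $\operatorname{Err}\ge c\|X\|\sqrt K\delta$ if $K\le1/\delta$, and otherwise
$$\operatorname{Err}\ge c\|X\|\min\Big\{1,\Big(\frac{\delta^2\log K}{\log(1/\delta)}\Big)^{1/4}\Big\}.$$

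In (b) and (c), the nonlinearity depends on $K$ and $\delta$, and the networks use biases and node-wise layers. For $K\le1/\delta$ they have $O(K)$ layers in total.

By (a), Theorem 3.1 needs some restriction on directedness. By (c), no depth-independent bound tending to zero with $\delta$ exists, even for one filter on undirected graphs: errors of order one occur at depth $\exp(\delta^{-2}\log(1/\delta))$.

## 5. Conclusion

For the networks considered here, the worst-case relative error becomes of order one at depth $1/\delta$ on balanced directed graphs, and at depth $1/\delta^2$ on undirected graphs with unrestricted banks. For undirected graphs and a fixed bank, this cannot happen before a depth exponential in $1/\delta^2$. A factor $\log^{1/4}(1/\delta)$ remains between Theorem 3.2 and Theorem 4.1(c). We also leave open whether Theorem 3.2 extends to sectorial directed graphs.

## A. Normalized Networks

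An **averaging filter** $h$ is the Laplace transform of a probability measure $\hat h$. A **normalized network** has layers

$$X^\ell=\sigma_\ell\big((h_i^\ell(L)X^{\ell-1})_i\big).$$

Here the $h_i^\ell$ are averaging filters, $\sigma_\ell$ acts at each node separately, $\sigma_\ell(0)=0$, and

$$|\sigma_\ell(u)-\sigma_\ell(v)|^2\le\sum_ip_i^\ell|u_i-v_i|^2\tag{3}$$

for some probability vector $p^\ell$. Its **effective depth** is $K_*=\sum_\ell\sum_{i:\,h_i^\ell\not\equiv1}p_i^\ell$.

**Reduction.** If $\Lambda=0$, the output is the same constant on both graphs and $\operatorname{Err}=0$. Otherwise put

$$h_i=\psi_i/\psi_i(0),\qquad p_i^\ell=\psi_i(0)\|W_i^\ell\|/\Lambda_\ell,\qquad\Lambda_{\le\ell}=\Lambda_1\cdots\Lambda_\ell.$$

The zero input produces constant signals $\mathbb 1c^\ell$, with $c^\ell$ independent of the graph. Without biases, $c^\ell=0$. The rescaled features $(X^\ell-\mathbb 1c^\ell)/\Lambda_{\le\ell}$ follow the normalized network with

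$$\sigma_\ell(u)=\Lambda_{\le\ell}^{-1}\Big[\rho\Big(\sum_i\psi_i(0)\big(\Lambda_{\le\ell-1}u_i+c^{\ell-1}\big)W_i^\ell+b^\ell\Big)-c^\ell\Big].$$

Indeed, $|\sigma_\ell(u)-\sigma_\ell(v)|\le\sum_ip_i^\ell|u_i-v_i|$, which implies (3). By (H), each $\sigma_\ell$ commutes with $J$, and $\sum_\ell\sum_{i\ge1}p_i^\ell\le K$. It therefore suffices to prove the upper bounds for normalized networks, with $\Lambda$ replaced by $1$.

**Dissipation.** Write $\mathcal D(T,X)=\|X\|^2-\|TX\|^2$ and $\mathcal D_t(X)=\mathcal D(P_t,X)$, and put $\nu_\ell=\sum_ip_i^\ell\hat h_i^\ell$. By (3) and Jensen's inequality,

$$\|X^\ell\|^2\le\sum_ip_i^\ell\|h_i^\ell(L)X^{\ell-1}\|^2\le\int\|P_tX^{\ell-1}\|^2\,d\nu_\ell(t).$$

On balanced graphs we thus have $\|X^\ell\|\le\|X\|$, and telescoping gives

$$\sum_\ell\int\mathcal D_t(X^{\ell-1})\,d\nu_\ell(t)\le\sum_{\ell,i}p_i^\ell\,\mathcal D\big(h_i^\ell(L),X^{\ell-1}\big)\le\|X\|^2.\tag{4}$$

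## B. Proof of Theorem 3.1

**Lemma B.1.** Let $\theta=1$ for an undirected graph and $\theta=3\kappa$ for a $\kappa$-sectorial graph. For $t>0$ and integers $n\ge1$,

$$\max\big\{\|(Id-P_{nt})X\|,\ \|(Id-P_{nt}^*)P_tX\|\big\}\le\theta\sqrt{n\,\mathcal D_t(X)}.$$

*Proof.* In the undirected case, use the spectral theorem and $(1-e^{-nx})^2\le n(1-e^{-2x})$ for $x\ge0$.

In the sectorial case, put $\mathcal D=\mathcal D_t(X)=2\int_0^t\mathfrak a(P_sX)\,ds$. Let $Z=t^{-1}\int_0^tP_sX\,ds$ and $w_s=P_sX-Z$. Since $\mathfrak a$ is a nonnegative quadratic form and $w$ has mean zero,

$$t\,\mathfrak a(Z)+\int_0^t\mathfrak a(w_s)\,ds=\mathcal D/2.$$

We have $w_s=-t^{-1}\int_0^t\int_u^sLP_vX\,dv\,du$. Pairing with $w_s$ and using the sector condition gives

$$\|w_s\|^2\le\kappa\sqrt{\mathfrak a(w_s)}\sqrt{t\mathcal D/2}.$$

Some $s$ has $\mathfrak a(w_s)\le\mathcal D/(2t)$, and there $\|w_s\|^2\le\kappa\mathcal D/2$. The total variation of $s\mapsto\|w_s\|^2$ is at most $2\kappa\int_0^t\sqrt{\mathfrak a(w_s)\mathfrak a(P_sX)}\,ds\le\kappa\mathcal D$. Hence $\|w_s\|^2\le\frac32\kappa\mathcal D$ on all of $[0,t]$.

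Next, $y_u=P_uZ-Z$ satisfies $\dot y=-Ly-LZ$, so

$$\tfrac{d}{du}\|y\|^2\le-2\mathfrak a(y)+2\kappa\sqrt{\mathfrak a(y)\mathfrak a(Z)}\le\kappa^2\mathfrak a(Z)/2.$$

Thus $\|(Id-P_{nt})Z\|^2\le n\kappa^2\mathcal D/4$. The same argument applies to $L^*$. Since $X=Z+w_0$ and $P_tX=Z+w_t$, both norms in the statement are at most $\frac\kappa2\sqrt{n\mathcal D}+\sqrt{6\kappa\mathcal D}\le3\kappa\sqrt{n\mathcal D}$. □

**Proposition B.2.** Suppose that Lemma B.1 holds on both graphs with constant $\theta$. Every normalized network whose maps $\sigma_\ell$ commute with $J$ satisfies

$$\operatorname{Err}\le5\theta\sqrt{K_*}\,\delta\,\|X\|.$$

*Proof.* Put $E_t=JP_t-\tilde P_tJ$. From $E_{2t}=E_tP_t+\tilde P_tE_t$ we get

$$E_t=\tfrac12E_{2t}+\tfrac12\big[E_t(Id-P_t)+(Id-\tilde P_t)E_t\big].$$

Since $\|E_s\|\le\delta$ for all $s$, iteration yields

$$E_t=\sum_{j\ge0}2^{-j-1}\big[E_{2^jt}(Id-P_{2^jt})+(Id-\tilde P_{2^jt})E_{2^jt}\big].$$

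Let $c_0=\theta\sum_j2^{-j-1}2^{j/2}=\theta/(2-\sqrt2)$. For signals $Y$ on $G$ and $e$ on $\tilde G$, Lemma B.1 gives

$$|\langle\tilde P_te,E_tY\rangle|\le c_0\delta\big(\|e\|\,\mathcal D_t(Y)^{1/2}+\tilde{\mathcal D}_t(e)^{1/2}\|Y\|\big).$$

Expand the square, use $\|\tilde P_te\|^2=\|e\|^2-\tilde{\mathcal D}_t(e)$, and absorb the term containing $\tilde{\mathcal D}_t(e)^{1/2}$. This gives

$$\|\tilde P_te-E_tY\|^2\le\|e\|^2+(1+c_0^2)\delta^2\|Y\|^2+2c_0\delta\|e\|\,\mathcal D_t(Y)^{1/2}.\tag{5}$$

At $t=0$ the left side equals $\|e\|^2$.

Let $e^\ell=\tilde X^\ell-JX^\ell$, so that $e^0=0$. Commutation with $J$, (3) and Jensen's inequality give

$$\|e^\ell\|^2\le\int\|\tilde P_te^{\ell-1}-E_tX^{\ell-1}\|^2\,d\nu_\ell(t).$$

Apply (5) for $t>0$ and sum over the layers. We have $\sum_\ell\nu_\ell((0,\infty))\le K_*$, so (4) and Cauchy–Schwarz give

$$\sum_\ell\int\mathcal D_t(X^{\ell-1})^{1/2}\,d\nu_\ell(t)\le\sqrt{K_*}\,\|X\|.$$

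With $e_*=\max_\ell\|e^\ell\|$ and $r=\sqrt{K_*}\,\delta\|X\|$, we arrive at $e_*^2\le(1+c_0^2)r^2+2c_0re_*$. Hence $e_*\le\big(c_0+\sqrt{1+2c_0^2}\big)r\le5\theta r$. □

Theorem 3.1 now follows from the reduction in Appendix A.

## C. Proof of Theorem 3.2

In this appendix all graphs are undirected, and $\Phi$ is a normalized network with filters $h_0\equiv1,h_1,\dots,h_m$ and $\sum_\ell\sum_{i\ge1}p_i^\ell\le K$. Each $T_i=h_i(L)$ is self-adjoint and stochastic, with $0\le T_i\le Id$. Put $H_i=Id-T_i$ and

$$\mathcal E_i(X)=\langle X,H_iX\rangle=\tfrac12\sum_{x,y}\mu_x(T_i)_{xy}|X_x-X_y|^2.$$

The second expression and (3) show that $\mathcal E_i(\sigma_\ell(U))\le\sum_jp_j^\ell\mathcal E_i(U_j)$. The first shows that averaging filters do not increase $\mathcal E_i$. Hence **each $\mathcal E_i$ is nonincreasing along every normalized network**. Along $\Phi$ we have more precisely

$$\mathcal E_i(X^\ell)\le(1-p_i^\ell)\,\mathcal E_i(X^{\ell-1})+p_i^\ell\,\mathcal E_i(T_iX^{\ell-1}).\tag{6}$$

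**Lemma C.1.** For all $X,Y$ and $d\ge0$, with $Y_d=e^{-dH_i}Y$,

$$\|T_iX-Y\|^2\le\|X-Y\|^2+\mathcal E_i(Y)-\mathcal E_i(T_iX),\tag{7}$$

$$\|X-Y_d\|^2\le\|X-Y\|^2+d\,\big[\mathcal E_i(X)-\mathcal E_i(Y_d)\big],\tag{8}$$

$$\mathcal E_i(X)\le\mathcal D(T_i,X),\qquad d\,\mathcal E_i(Y_d)\le\mathcal D(e^{-dH_i},Y).\tag{9}$$

*Proof.* In an eigenspace of $T_i$ with eigenvalue $h\in[0,1]$, the right side of (7) minus the left side equals $(1-h)\big[|x-y|^2+h(1-h)|x|^2\big]\ge0$. For (8), integrate

$$\tfrac d{ds}\|X-Y_s\|^2=2\operatorname{Re}\langle X,H_iY_s\rangle-2\mathcal E_i(Y_s)\le\mathcal E_i(X)-\mathcal E_i(Y_s)$$

and use that $\mathcal E_i(Y_s)$ is nonincreasing. Finally, (9) follows from $1-h\le1-h^2$ and $\mathcal D(e^{-dH_i},Y)=2\int_0^d\mathcal E_i(Y_s)\,ds$. □

**Proposition C.2.** For every real $N\ge1$ there is a normalized network $\Phi_N$, using only the maps $\sigma_\ell$ and identity maps, such that

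$$K_*(\Phi_N)\le5Nm\log\Big(1+\frac K{Nm}\Big),\qquad\|\Phi(L,X)-\Phi_N(L,X)\|\le\sqrt{3/N}\,\|X\|$$

for all undirected graphs and all inputs.

*Proof.* **Construction.** Let $n_i(\ell)=\sum_{k\le\ell}p_i^k$. Leave the filter $h_i$ unchanged if $n_i(\bar K)<N$. For every other $i\ge1$, choose checkpoints $\ell_0<\dots<\ell_R=\bar K$, depending on $i$, as follows. The layer $\ell_0$ is the first with $n_i(\ell_0)\ge N$. If $\ell_{r-1}<\bar K$, then $\ell_r$ is the first layer with $n_i(\ell_r)\ge(1+1/N)\,n_i(\ell_{r-1})$, or $\bar K$ if there is none. Then

$$d_r:=n_i(\ell_r)-n_i(\ell_{r-1})\le n_i(\ell_{r-1})/N+1\le2n_i(\ell_{r-1})/N.\tag{10}$$

In all layers $\ell>\ell_0$, replace $h_i$ by $1$. After each layer $\ell_r$ with $r\ge1$, insert the linear layer $Y\mapsto e^{-d_rH_i}Y$. Its filter $e^{-d_r}\sum_kd_r^kh_i^k/k!$ is an averaging filter. Insertions at the same place are made in any order.

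**Effective depth.** Put $u_i=n_i(\bar K)/N$. If $u_i<1$, filter $i$ contributes $Nu_i\le2N\log(1+u_i)$. Otherwise $R\le1+2N\log u_i$, and it contributes at most

$$n_i(\ell_0)+R\le N(3+2\log u_i)\le5N\log(1+u_i).$$

Since $\sum_iu_i\le K/N$, concavity gives the stated bound.

**Error.** Let $X^\ell$ be the states of $\Phi$. Let $Y^\ell$ be the state of $\Phi_N$ after layer $\ell$ and all insertions following it. We track the squared distance between the two networks.

In layer $\ell$, apply (3). An unchanged filter does not increase the distance. By (7) and (6), a replaced filter $i$ adds at most

$$p_i^\ell\big[\mathcal E_i(Y^{\ell-1})-\mathcal E_i(X^{\ell-1})\big]+\mathcal E_i(X^{\ell-1})-\mathcal E_i(X^\ell).$$

Fix a modified $i$. Let $y_0=\mathcal E_i(Y^{\ell_0})$, and let $y_r$ be the value of $\mathcal E_i$ directly after the $r$-th insertion for $i$. By (8), that insertion adds at most $d_r[\mathcal E_i(X^{\ell_r})-y_r]$.

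For $\ell_{r-1}<\ell\le\ell_r$, monotonicity gives $\mathcal E_i(Y^{\ell-1})\le y_{r-1}$ and $\mathcal E_i(X^{\ell-1})\ge\mathcal E_i(X^{\ell_r})$. The total contribution of $i$ is therefore at most

$$\mathcal E_i(X^{\ell_0})+\sum_{r=1}^Rd_r(y_{r-1}-y_r)\le\mathcal E_i(X^{\ell_0})+\frac2N\Big[n_i(\ell_0)\,y_0+\sum_{r=1}^Rd_ry_r\Big].$$

Here we used $y_{r-1}\ge y_r$, (10) and summation by parts.

By monotonicity and (9),

$$N\,\mathcal E_i(X^{\ell_0})\le\sum_{\ell\le\ell_0}p_i^\ell\,\mathcal D(T_i,X^{\ell-1}),\qquad n_i(\ell_0)\,y_0\le\sum_{\ell\le\ell_0}p_i^\ell\,\mathcal D(T_i,Y^{\ell-1}),$$

and $d_ry_r$ is at most the dissipation of the corresponding inserted layer. These are distinct terms of the sum (4) for $\Phi$ and for $\Phi_N$ respectively, also when $i$ varies. Summing over $i$ bounds the final squared distance by $\|X\|^2/N+2\|X\|^2/N$. □

*Proof of Theorem 3.2.* If $\omega=0$, use Theorem 3.1. If $\omega\ge1$, use $\operatorname{Err}\le2\|J\|\|X\|$. Otherwise take $N=\omega^{-2}$, and put $u=K\delta/\sqrt m$ and $\lambda=\log(1+u^2)$. Then $K/(Nm)=u\sqrt\lambda\le u^2$, so

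$$\delta^2K_*(\Phi_N)\le5Nm\delta^2\lambda=5\omega^2.$$

Replace $\Phi$ by $\Phi_N$ on both graphs and apply Proposition B.2 to $\Phi_N$. This gives

$$\operatorname{Err}\le\big(2\sqrt3\,\|J\|+5\sqrt5\big)\,\omega\|X\|\le15\,C_J\,\omega\|X\|.\qquad\square$$

## D. Proof of Corollary 3.3

Theorem 3.2, applied to $\tilde J$ and the input $JX$, gives

$$\|\Phi(L,\tilde JJX)-\tilde J\Phi(\tilde L,JX)\|\le15\Lambda\omega\|X\|.$$

The operator $\tilde JJ$ is a contractive idempotent, hence an orthogonal projection. Put $Q=Id-\tilde JJ$. Since $JQ=0$, we have $P_tQ=(P_t-\tilde J\tilde P_tJ)Q$, and so $\|\psi_i(L)Q\|\le\int\eta\,d\hat\psi_i$. Using this in the first layer and the Lipschitz bounds $\Lambda_\ell$ afterwards bounds $\|\Phi(L,X)-\Phi(L,\tilde JJX)\|$ by the remaining term. □

## E. Proof of Theorem 4.1

### E.1. Directed Graphs

Let $q=\delta/4$, and let $n$ be large. The nodes are pairs $(y,x)$ with $y\in\mathbb Z/2(K+1)n\mathbb Z$ and $x\in\{0,1\}^K$, all of weight one. Let $N_k$ be the stochastic matrix that flips $x_k$ with probability $q$, and put $I_k=\{2kn,\dots,2kn+n-1\}$.

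Define $(TX)(y)=T_yX(y-1)$, where $T_y=N_k$ if $y=2kn+n$ with $1\le k\le K$, and $T_y=Id$ otherwise. Define $\tilde T$ in the same way, but with $N_k$ placed at $y=2kn$. Both matrices are doubly stochastic, so $L=2n(Id-T)$ and $\tilde L=2n(Id-\tilde T)$ are Laplacians of balanced graphs.

Let $U$ act as $N_k$ on $I_k$ for $1\le k\le K$, and as the identity elsewhere. Then $\tilde TU=UT$, and hence $\tilde P_tU=UP_t$. Therefore

$$\|P_t-\tilde P_t\|\le2\|U-Id\|=4q=\delta.$$

The input is $X(y,x)=1_{I_0}(y)\,e_{x_1}\otimes\dots\otimes e_{x_K}$, where $e_0,e_1$ is the standard basis of $\mathbb R^2$. Layer $k$ applies $e^{-L}$, then the orthogonal matrix $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ in tensor slot $k$, and then the entrywise absolute value.

First replace $e^{-L}$ by $T^{2n}$, and $e^{-\tilde L}$ by $\tilde T^{2n}$. Layer $k$ then moves the signal from $I_{k-1}$ to $I_k$.

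- On $G$ it turns slot $k$ into $v=(1,1)/\sqrt2$. The matrix $N_k$ is met only in the next layer, when the signal no longer depends on $x_k$.
- On $\tilde G$ the matrix $N_k$ acts before the nonlinearity, and slot $k$ becomes $\tilde v=(1,1-2q)/\sqrt2$.

Since $\langle v,\tilde v\rangle=1-q$, the outputs differ by at least $\big(1-(1-q)^K\big)\|X\|\ge\frac15\min\{1,K\delta\}\|X\|$.

Finally, $e^{-L}=\mathbb E\,T^\xi$ for a Poisson variable $\xi$ with mean $2n$. Let $Z$ be any state of the idealized network. Its rows have norm at most one. Moreover, $(T^\xi Z)(y)=(T^{2n}Z)(y)$ unless the arc between $y-\xi$ and $y-2n$ contains a multiple of $n$, which happens for $O(K|\xi-2n|)$ values of $y$. Thus

$$\|(e^{-L}-T^{2n})Z\|=O\big(\sqrt K\,n^{-1/4}\big)\|X\|,$$

and likewise on $\tilde G$. All layers are nonexpansive, so taking $n$ large proves (a). □

### E.2. Realizing Planar Maps

Consider a computation on real features that is composed of heat filters, linear contractions of the channels, and $1$-Lipschitz maps $\varphi:\mathbb R^2\to\mathbb R^2$ applied to a pair of channels. On two given graphs with a given input, it is realized by a network (1) with $\Lambda\le1$ and the same number of filtering layers.

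To see this, send a pair $(\alpha,\beta)$ unitarily to $(w,\bar w)$, where $w=(\alpha+i\beta)/\sqrt2$. Apply $\varphi_+(w)=\varphi(\sqrt2w)/\sqrt2$ to the first entry and $w\mapsto\overline{\varphi_+(\bar w)}$ to the second, and undo the unitary map.

We thus need finitely many $1$-Lipschitz functions $\varphi_0=\mathrm{id},\varphi_1,\dots$, each on a finite subset of $\mathbb C$, with $0$ in the domain of $\varphi_0$. Set $\rho(w+jb)=\varphi_j(w)$ on these sets. For large $b$ this partial map is $1$-Lipschitz. By Kirszbraun's theorem (1934), every $1$-Lipschitz map from a subset of $\mathbb R^2$ to $\mathbb R^2$ has a $1$-Lipschitz extension to the plane. The bias $jb$ then selects $\varphi_j$.

### E.3. Undirected Graphs

**Lemma E.1.** Let $0<\delta\le1/2$, and let $n,S\ge1$ be integers with $n\delta\sqrt S\le1$. There are undirected graphs at diffusion distance at most $\delta$, an input of norm one, and a network with $\Lambda\le1$ and $nS$ heat-filter layers, such that

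$$\operatorname{Err}\ge c\,\delta\sqrt{nS}.$$

The same network can be written with the single filter $e^{-z}$, using $n$ filtering layers if $S=1$ and at most $\delta^{-11S}$ in general.

*Proof.* Put

$$a=\frac{\delta\sqrt S}{12},\qquad p=\frac1{64S},\qquad\gamma=\Big\lfloor\frac1{2pa}\Big\rfloor^{-1}.$$

Then $na\le1/12$, $2pa\le\gamma\le4pa$ and $n<1/\gamma$. All node weights below are probabilities, and $\mathbb E$ denotes the corresponding mean.

**Step 1: The graphs.** Take four nodes. For each sign $s=\pm1$ there is a *light* node of weight $p/2$ and a *heavy* node of weight $(1-p)/2$. Let $\mathbf l$ be the indicator of the light nodes, and put

$$\chi=s,\qquad\tilde\chi=s(1-a\mathbf l)/\varrho,\qquad\varrho^2=1-2pa+pa^2.$$

Both are unit vectors of mean zero. For $\xi\in\{\chi,\tilde\chi\}$, let $L_\xi=Id-\Pi_{\mathbb 1}-(1-\gamma)\Pi_\xi$, where $\Pi$ denotes the orthogonal projection onto a vector. This is the Laplacian with edge weights $\mu_x\mu_y\big(1+(1-\gamma)\xi(x)\xi(y)\big)$. These are nonnegative because $\|\xi\|_\infty^2\le1/(1-2pa)$. Its flow is

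$$e^{-tL_\xi}=e^{-t}Id+(1-e^{-t})\Pi_{\mathbb 1}+(e^{-\gamma t}-e^{-t})\Pi_\xi.\tag{11}$$

Let $G$ and $\tilde G$ be the $S$-fold product graphs with

$$L=\sum_{j=1}^S\gamma^{j-1}L_\chi^{(j)},\qquad\tilde L=\sum_{j=1}^S\gamma^{j-1}L_{\tilde\chi}^{(j)}.$$

We have $\|\Pi_\chi-\Pi_{\tilde\chi}\|\le\|\chi-\varrho\tilde\chi\|=a\sqrt p$. Exchanging the tensor factors one at a time gives

$$\|P_t-\tilde P_t\|\le a\sqrt p\sum_{j=1}^S\big(e^{-\gamma^jt}-e^{-\gamma^{j-1}t}\big)\le a\sqrt p\le\delta.$$

On one factor, let $q(x)$ be the probability that the chain started at $x$ has the opposite sign at time one. By (11), $2q=1-e^{-\gamma}$ for $L_\chi$. For $L_{\tilde\chi}$,

$$2q=1-e^{-\gamma}-\beta(\tau-1)+\beta\tau a\mathbf l,$$

where $\beta=e^{-\gamma}-e^{-1}\in[0.62,0.64]$ and $\tau=(1-pa)/\varrho^2\in[1,1+2pa]$. Call the light nodes of $L_{\tilde\chi}$ *marked*. Then

$$a/4\le q\le a\ \text{ at marked nodes},\qquad q\le2pa\ \text{ at all other nodes},\qquad\mathbb Eq\le3pa.\tag{12}$$

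**Step 2: One factor.** Identify the nonnegative quadrant of $\mathbb R^2$ with $\Sigma=\{Re^{i\vartheta}:R\ge0,\ |\vartheta|\le\pi/4\}$. Put $\vartheta_k=\pi/4-2ka$. For $1\le k\le n$ define

$$f_k(\vartheta)=\operatorname{clip}_{[-\vartheta_k,\vartheta_k]}(\vartheta),\qquad g_k(\vartheta)=\operatorname{clip}_{[0,a/16]}\big(\vartheta_{k-1}-a/16-|\vartheta|\big),$$

where clip denotes the nearest point of the interval. The function $g_k$ varies only where $f_k$ is constant, so $f_k\pm g_k$ are $1$-Lipschitz. Define

$$U_k(Re^{i\vartheta})=R\cos g_k(\vartheta)\,e^{if_k(\vartheta)},\qquad V_k(Re^{i\vartheta})=R\sin g_k(\vartheta)\,e^{if_k(\vartheta)}.$$

Since $U_k\pm iV_k=Re^{i(f_k\pm g_k)}$, the pair $(U_k,V_k)$ arises from the isometry $u\mapsto(u,u)/\sqrt2$, two $1$-Lipschitz planar maps, and an orthogonal map. It is positively homogeneous.

Start from the signal $e^{is\pi/4}$. In step $k$, diffuse for time one, retain $U_k$, and remove $V_k$. We claim that on both factor graphs the retained signal is $R_k(x)e^{is\vartheta_k}$, with

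$$1-2ka\le R_k\le1,\qquad\mathbb ER_k\ge1-6kpa.\tag{13}$$

Assume this for $k-1$, so that $R_{k-1}\ge5/6$, and write $\vartheta=\vartheta_{k-1}\in[\pi/4-1/6,\pi/4]$. Diffusion produces $\alpha e^{is\vartheta}+\alpha'e^{-is\vartheta}$, where

$$\alpha+\alpha'=e^{-L_\xi}R_{k-1}\le1,\qquad\tfrac56q\le\alpha'\le q,\qquad\alpha\ge\tfrac34.$$

This value has modulus at least $\alpha$ and argument $s(\vartheta-\Delta)$, with

$$\tan\Delta=\frac{\alpha'\sin2\vartheta}{\alpha+\alpha'\cos2\vartheta}.$$

Hence $q/2\le\Delta\le2q$. By (12), $a/8\le\Delta\le2a$ at marked nodes, and $\Delta\le a/16$ elsewhere. So $f_k=s\vartheta_k$ at every node, while $g_k=a/16$ at marked nodes and $g_k=0$ elsewhere. Also

$$R_k\ge\alpha\cos g_k\ge e^{-L_\xi}R_{k-1}-2q,$$

which proves (13). The removed part vanishes at unmarked nodes, and at marked nodes it satisfies

$$a/25\le|V_k|\le a.\tag{14}$$

Directly after step $n$, replace the retained signal by its modulus. Further diffusion then preserves its mean modulus, which is at least $1-p/2$ by (13). At times $t\le1$ before the first step, the mean modulus is at least $\frac12(1+\langle\chi,e^{-tL_\xi}\chi\rangle)\ge1-\mathbb Eq\ge1-p/2$.

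**Step 3: The product network.** Features lie in $(\mathbb R^2)^{\otimes S}\oplus\mathbb R$. The input is $\bigotimes_je^{is(x_j)\pi/4}$, and the last channel $z$ starts at zero.

For $1\le j\le S$ and $1\le k\le n$, perform step $(j,k)$ when the total diffusion time equals $k\gamma^{1-j}$. These times increase lexicographically, because $n<1/\gamma$. In this step, apply $(U_k,V_k)$ to every pair of channels along tensor slot $j$. Retain the $U_k$ part, and replace $z$ by $\sqrt{z^2+\zeta^2}$, where $\zeta$ is the Euclidean norm of the $V_k$ part. If $k=n$, also take the modulus along slot $j$. Norms are computed by repeated planar moduli, so Appendix E.2 applies.

Diffusion acts factor by factor. By homogeneity and nonnegativity of the coordinates, each step changes only factor $j$ of a pure tensor. The retained signal therefore remains a pure tensor, and its $j$-th factor follows Step 2 with time scaled by $\gamma^{j-1}$.

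On $G$ we get $\zeta=0$ in every step, so $z=0$. On $\tilde G$, the other factors have modulus at most one, and the product of their mean moduli is at least $(1-p/2)^S\ge1/2$. Together with (14) and independence of the factors, this gives

$$\zeta^2\le a^2\,\mathbf l(x_j),\qquad\mathbb E\zeta^2\ge c_1pa^2$$

for an absolute constant $c_1>0$.

We next bound $z$ pointwise. By (11), $e^{-tL_{\tilde\chi}}\mathbf l\le p+e^{-t}$. All steps after $(j,k)$ occur at distinct multiples of $\gamma^{1-j}$, so factor $j$ diffuses for at least one unit of time between any two consecutive steps from $(j,k)$ on. Since $(\tilde P_tz)^2\le\tilde P_t(z^2)$, at all times

$$z^2\le a^2\sum_{l=0}^{nS-1}(p+e^{-l})\le3na^2.$$

Diffusion preserves $\mathbb Ez$, and each step increases it by

$$\mathbb E\,\frac{\zeta^2}{z_{\rm new}+z_{\rm old}}\ge\frac{c_1pa^2}{2a\sqrt{3n}}.$$

After $nS$ steps we obtain $\operatorname{Err}\ge\mathbb Ez\ge c_2a\sqrt n=c_2\delta\sqrt{nS}/12$, with $c_2>0$ absolute.

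Finally, all step times are integers. The filter $e^{-z}$ therefore suffices, with $n\gamma^{1-S}$ filtering layers. This number equals $n$ if $S=1$. In general it is at most $\gamma^{-S}\le\delta^{-11S}$, because $1/\gamma\le384\sqrt S/\delta\le384\,\delta^{-2}\le\delta^{-11}$. □

*Proof of Theorem 4.1(b).* We may assume $K\le\delta^{-2}$, replacing $K$ by $\lfloor\delta^{-2}\rfloor$ otherwise. Take $S=\lceil K^2\delta^2\rceil\le K$ and $n=\lfloor K/S\rfloor$. Then $n\delta\sqrt S\le1$ and $K/2\le nS\le K$, so Lemma E.1 gives the claim. □

*Proof of Theorem 4.1(c).* For $K\le1/\delta$, take $S=1$ and $n=K$. Each step then uses a bounded number of node-wise layers. For $K>1/\delta$, take

$$S=\max\Big\{1,\ \Big\lfloor\min\Big\{\delta^{-2},\ \frac{\log K}{11\log(1/\delta)}\Big\}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac1{\delta\sqrt S}\Big\rfloor.$$

The network of Lemma E.1 has at most $K$ filtering layers, and $\delta\sqrt{nS}\ge(\delta^2S)^{1/4}/\sqrt2$. This is the stated bound. □
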